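\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\av}{\bm{a}}
\newcommand{\bv}{\bm{b}}
\newcommand{\pv}{\bm{p}}
\newcommand{\uv}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\w}{\bm{w}}
\newcommand{\z}{\bm{z}}
\newcommand{\Am}{\bm{A}}
\newcommand{\Hm}{\bm{H}}
\newcommand{\Id}{\bm{I}}
\newcommand{\Pm}{\bm{P}}
\newcommand{\Qm}{\bm{Q}}
\newcommand{\dM}{d_\mathrm{M}}
\newcommand{\Ts}{T_\mathrm{s}}
\newcommand{\Nc}{N_\mathrm{C}}
\newcommand{\Np}{N_\mathrm{P}}

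\title{A Short Convergence Proof for\\
Distributed Prediction-Correction ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the tracking theorem of Bastianello, Simonetto and Carli for the dual-regularized prediction-correction ADMM. The proof rests on one observation: an ADMM step performed with a wrong cost either moves towards the fixed point of the right cost, or ends in an explicit ball around it. This controls both the prediction phase and the drift of the solution. The optimizer of the predicted problem, the second derivatives of the dual function, and the implicit function theorem are no longer needed. The theorem is recovered with its original assumptions and constants, and with an explicit range for the regularization parameter.
\end{abstract}

\section{Introduction}

Consider a network of $N\geq2$ nodes that cooperate to follow the trajectory
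\begin{equation}\label{eq:problem}
 \bar{\x}^*(t)=\argmin_{\bar{\x}\in\reals^n}\sum_{i=1}^N f_i(\bar{\x};t),
\end{equation}
where the smooth and strongly convex cost $f_i$ is known to node $i$ alone. The costs are revealed at the times $t_k=k\Ts$, and only a few iterations of a solver fit between two samples. Prediction-correction methods spend $\Np$ iterations on a model of the next cost, and $\Nc$ iterations on the cost itself once it is observed; see~\cite{survey,SD17,Sim19,splittings,framework} and, for recent work,~\cite{musavi}.

Bastianello, Simonetto and Carli~\cite{BSC} proposed a distributed method of this kind, whose solver is an alternating direction method of multipliers (ADMM) with a dual regularization of weight $\epsilon$. Their main result~\cite[Proposition~1 and Corollary~2]{BSC} bounds the asymptotic dual and primal tracking errors for small $\epsilon$. It is restated as Theorem~\ref{th:main} below.

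The only proof we know is the original one. It bounds the curvature of the dual function and the time derivative of its gradient, imports the contraction rate of~\cite{GB}, and invokes the general tracking theorem of~\cite{framework}. That theorem, like the one in~\cite{splittings}, passes through the exact optimizer of the predicted problem. It combines separate estimates for the drift, the Taylor error and the early termination of the solver, and its use in the dual space requires matching the primal and dual Taylor models. Finally, the regularization error is obtained from an implicit function theorem for generalized equations~\cite[Theorem~2B.5]{DR}.

The idea of this paper is that the theorem does not require the prediction iterates to converge to anything. It is enough that they stay in a ball around the \emph{current} solution, and this follows by expanding a square. Our contributions are the following.

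$\bullet$ We prove a one-step estimate for the ADMM run on an arbitrary cost (Lemma~\ref{lem:step}). Three applications of it, to the drift, the prediction and the correction, give the error recursion. An orthogonality relation then replaces the implicit function theorem. No result of~\cite{BSC,framework,GB,DR} is used.

$\bullet$ We obtain Theorem~\ref{th:main} with the constants of~\cite{BSC} and an explicit meaning for ``small $\epsilon$''. The intermediate result~\cite[Corollary~1]{BSC} is stated there for all $\epsilon$. We prove it for all $\epsilon$ when its constant $C_0$ bounds the variation of the whole network, and show that it can fail when $C_0$ is only a per-node bound and $\epsilon$ is unrestricted.

Several ingredients are classical. The parametrization~\eqref{eq:minty} and its link with monotonicity go back to Minty~\cite{minty} and Lions and Mercier~\cite{LM}. The rate in Lemma~\ref{lem:step}(i) is that of Giselsson and Boyd~\cite{GB}, rederived with the textbook device of averaged Hessians. Lemma~\ref{lem:reg} is the usual argument for Tikhonov regularization, cf.~\cite{KNS}, and showing that a distance decreases outside a ball is the ultimate boundedness argument of Lyapunov theory. Error balls for inexact fixed point and Peaceman-Rachford iterations appear in~\cite{BD,LV}, where the error is assumed bounded throughout the iteration. Lemma~\ref{lem:step}(ii) instead compares the two costs at a single point.

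\smallskip
\noindent{\bf Notation.} The graph is undirected and connected, with degrees $d_i$ and maximum degree $\dM$. Norms are Euclidean or spectral, and $\preceq$ is the order on symmetric matrices. We write $\mathcal S$ for the class of $\mu$-strongly convex functions on $\reals^{nN}$ with $L$-Lipschitz gradient, $0<\mu\leq L$. We use the standard fact that, for $g\in\mathcal S$, the map $\nabla g$ is a bijection and the convex conjugate $g^\star$ has gradient $(\nabla g)^{-1}$~\cite[Section~26]{rock}.

\section{The ADMM Formulation}

This section recalls the setting of~\cite{BSC} and proves the two lemmas that we need.

\subsection{Consensus problem}

Stack the local variables in $\x\in\reals^{nN}$, and let $f(\x;t)=\sum_i f_i(\x_i;t)$ and $f_k=f(\cdot\,;t_k)$. Throughout, $f_k\in\mathcal S$. Dual vectors have a block in $\reals^n$ for each ordered pair $(i,j)$ of neighbors. Define
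\[
 (\Am\x)_{ij}=\x_i,\quad (\Pm\w)_{ij}=\w_{ji},\quad \W=\ker(\Id+\Pm).
\]
The matrix $\Pm$ is symmetric and orthogonal, so $\W^\perp=\ker(\Id-\Pm)$. Also $\norm{\Am\x}^2=\sum_i d_i\norm{\x_i}^2$, so $\norm{\Am}^2=\dM$. At time $t_k$, problem~\eqref{eq:problem} becomes
\begin{equation}\label{eq:primal}
 \x^*(t_k)=\argmin\{f_k(\x):\Am\x\in\W^\perp\}.
\end{equation}

\subsection{Dual-regularized problem}

The regularized dual of~\eqref{eq:primal} is
\begin{equation}\label{eq:dual}
 \min_{\w\in\W}\ f_k^\star(\Am^\top\w)+\frac{\epsilon}{2}\norm{\w}^2 .
\end{equation}
We fix $\epsilon>0$ and denote the unique solution by $\w_k^\epsilon$; this is $\w^*(\epsilon;t_k)$ in~\cite{BSC}. We write $\w^*(t_k)$ for any chosen solution of the unregularized dual, in which $\epsilon=0$.

\begin{assumption}\label{as:dual}
$\norm{\w^*(t_k)}\leq C$ for all $k$.
\end{assumption}

For $g\in\mathcal S$ let
\[
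 X_g(\w)=(\nabla g)^{-1}(\Am^\top\w),\quad
 F_g(\w)=\epsilon\w+\Am X_g(\w),
\]
abbreviated to $X_k$ and $F_k$ when $g=f_k$. Since $F_k$ is the gradient of the cost in~\eqref{eq:dual}, optimality reads
\begin{equation}\label{eq:kkt}
 \w_k^\epsilon\in\W,\qquad F_k(\w_k^\epsilon)\in\W^\perp .
\end{equation}
Likewise, $\x=X_k(\w^*(t_k))$ satisfies $\Am\x\in\W^\perp$. Its gradient $\nabla f_k(\x)=\Am^\top\w^*(t_k)$ is orthogonal to the feasible subspace of~\eqref{eq:primal}, and hence $X_k(\w^*(t_k))=\x^*(t_k)$.

Averaging the Hessian of $g\in\mathcal S$ along a segment (Appendix~A) gives
\begin{equation}\label{eq:Q}
 \nabla g(\x)-\nabla g(\x')=\Qm(\x-\x'),\quad \mu\Id\preceq\Qm\preceq L\Id .
\end{equation}
We use this in two ways. First, for all $\x$ and $\w$,
\begin{equation}\label{eq:X}
 \norm{X_g(\w)-\x}\leq\norm{\Am^\top\w-\nabla g(\x)}/\mu,
\end{equation}
and in particular $X_g$ is $(\norm{\Am}/\mu)$-Lipschitz. Second, taking $\x=X_g(\w)$, $\x'=X_g(\w')$ and $\Hm=\epsilon\Id+\Am\Qm^{-1}\Am^\top$,
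\begin{equation}\label{eq:H}
\begin{gathered}
 F_g(\w)-F_g(\w')=\Hm(\w-\w'),\\
 \epsilon\Id+\Am\Am^\top/L\preceq\Hm\preceq\bar L\Id,\qquad \bar L:=\epsilon+\dM/\mu .
\end{gathered}
\end{equation}

\begin{lemma}[Regularization error]\label{lem:reg}
Under Assumption~\ref{as:dual}, $\norm{\w_k^\epsilon-\w^*(t_k)}\leq C$.
\end{lemma}
\begin{proof}
The vector $\av=\w_k^\epsilon-\w^*(t_k)$ lies in $\W$. By~\eqref{eq:H}, $\Hm\av+\epsilon\w^*(t_k)=F_k(\w_k^\epsilon)-\Am\x^*(t_k)$, which lies in $\W^\perp$. Therefore
\begin{equation}\label{eq:bias}
 \epsilon\norm{\av}^2\leq\av^\top\Hm\av=-\epsilon\,\av^\top\w^*(t_k)\leq\epsilon C\norm{\av},
\end{equation}
and so $\norm{\av}\leq C$.
\end{proof}

\subsection{Dual-regularized ADMM}

Let $\rho>0$ and $\delta=1/(1+\rho\epsilon)$. One step of the ADMM of~\cite{BSC} with cost $g\in\mathcal S$ maps the auxiliary variable $\z$ to $\T_g\z$, where (see Appendix~B)
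\begin{subequations}\label{eq:admm}
\begin{align}
 \x&=\argmin_{\x'}\Big\{g(\x')+\frac{\rho\delta}{2}\norm{\Am\x'-\z/\rho}^2\Big\},\label{eq:admm-x}\\
 \w&=\delta(\z-\rho\Am\x),\label{eq:admm-w}\\
 \T_g\z&=\Pm(\z-2\w).
\end{align}
\end{subequations}
The optimality condition of~\eqref{eq:admm-x} is $\nabla g(\x)=\Am^\top\w$. Thus $\x=X_g(\w)$ and
\begin{equation}\label{eq:minty}
 \z=\rho F_g(\w)+\w,\qquad \T_g\z=\Pm\big(\rho F_g(\w)-\w\big).
\end{equation}
We measure distances from $\z_k^\epsilon:=\rho F_k(\w_k^\epsilon)+\w_k^\epsilon$, and set
\begin{gather*}
 \lambda=\max_{s\in\{\epsilon,\bar L\}}\Big|\frac{1-\rho s}{1+\rho s}\Big|<1,\qquad
 \omega=\frac{1+\rho\bar L}{1+\rho\epsilon}>1,\\
 \theta=\sqrt{\epsilon L/(\epsilon L+\dM)}<1 .
\end{gather*}

\begin{lemma}[One step]\label{lem:step}
Perform~\eqref{eq:admm} from any $\z$ with any $g\in\mathcal S$, and let $\pv=X_g(\w_k^\epsilon)-X_k(\w_k^\epsilon)$.

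(i) If $g=f_k$, then
\[
 \norm{\T_g\z-\z_k^\epsilon}\leq\lambda\norm{\z-\z_k^\epsilon},\quad
 \norm{\w-\w_k^\epsilon}\leq\delta\norm{\z-\z_k^\epsilon}.
\]

(ii) For every $g$, either $\norm{\T_g\z-\z_k^\epsilon}<\norm{\z-\z_k^\epsilon}$, or
\begin{equation}\label{eq:ball}
 \delta\norm{\T_g\z-\z_k^\epsilon}\leq\omega r,\qquad r:=\theta\norm{\Am}\norm{\pv}/\epsilon .
\end{equation}
\end{lemma}
\begin{proof}
Let $\av=\w-\w_k^\epsilon$ and $\bv=F_g(\w)-F_k(\w_k^\epsilon)$. By~\eqref{eq:H}, $\bv=\Hm\av+\Am\pv$. By~\eqref{eq:kkt}, $\z_k^\epsilon=\Pm(\rho F_k(\w_k^\epsilon)-\w_k^\epsilon)$, so~\eqref{eq:minty} gives
\begin{equation}\label{eq:ab}
 \z-\z_k^\epsilon=\rho\bv+\av,\qquad \T_g\z-\z_k^\epsilon=\Pm(\rho\bv-\av).
\end{equation}

(i) Here $\pv=\bm0$, so $\av=(\rho\Hm+\Id)^{-1}(\z-\z_k^\epsilon)$ and $\T_g\z-\z_k^\epsilon=\Pm(\rho\Hm-\Id)\av$. Both bounds follow because $\Hm$ is symmetric with spectrum in $[\epsilon,\bar L]$.

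(ii) If the distance does not decrease, then $\av^\top\bv\leq0$ by~\eqref{eq:ab}. Hence
\begin{align*}
 \epsilon\norm{\av}^2+\norm{\bv}^2/\bar L
 &\leq\av^\top\Hm\av-2\av^\top\bv+\bv^\top\Hm^{-1}\bv\\
 &=\norm{\Hm^{-1/2}\Am\pv}^2\leq\epsilon r^2 .
\end{align*}
The last step uses $\Hm\succeq(\epsilon/\dM+1/L)\Am\Am^\top$, which follows from~\eqref{eq:H} and says that $\norm{\Hm^{-1/2}\Am}^2\leq\theta^2\dM/\epsilon$. So $\norm{\av}\leq r$ and $\norm{\bv}\leq\sqrt{\epsilon\bar L}\,r\leq\bar Lr$. Thus $\norm{\rho\bv-\av}\leq(1+\rho\bar L)r$, which is~\eqref{eq:ball}.
\end{proof}

\section{Distributed Prediction-Correction ADMM}

Starting from any $\x_0$ and $\z_0$, Algorithm~1 of~\cite{BSC} repeats two phases.

$\bullet$ \emph{Prediction}: form the quadratic $\hat f_{k+1}\in\mathcal S$ with gradient
\begin{multline*}
 \nabla\hat f_{k+1}(\x)=\nabla f_k(\x_k)+\nabla^2f_k(\x_k)(\x-\x_k)\\
 +\Ts\nabla_{t\x}f(\x_k;t_k),
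\end{multline*}
and obtain $\hat{\z}_{k+1}$ from $\z_k$ by $\Np$ steps~\eqref{eq:admm} with $g=\hat f_{k+1}$.

$\bullet$ \emph{Correction}: obtain $\z_{k+1}$ from $\hat{\z}_{k+1}$ by $\Nc$ steps with $g=f_{k+1}$. The outputs $\x_{k+1}$ and $\w_{k+1}$ are given by~\eqref{eq:admm-x} and~\eqref{eq:admm-w} at $\z=\z_{k+1}$.

\subsection{Convergence analysis}

\begin{assumption}\label{as:costs}
Each $f_i(\cdot\,;t)$ is $\mu$-strongly convex with $L$-Lipschitz gradient, the derivatives used by the algorithm exist, and $\norm{\nabla_{t\x_i}f_i(\x_i;t)}\leq C_0$ for all $i$, $\x_i$ and $t$.
\end{assumption}

The constants of~\cite{BSC} are as follows. Let $\zeta(0)=1$ and $\xi(0)=0$, and for $\ell\geq1$ let $\zeta(\ell)=\omega\lambda^\ell$ and $\xi(\ell)=1+\zeta(\ell)$. Then
\begin{align*}
 \bar\kappa&=1+\frac{\dM}{\mu\epsilon},\qquad
 \Delta=\frac{\sqrt{\dM}\,C_0\Ts}{\mu\epsilon},\\
 \eta_1&=\zeta(\Nc)\big[\zeta(\Np)+2\bar\kappa\xi(\Np)\big],\\
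 \eta_0&=\zeta(\Nc)\,\Delta\,\big[\zeta(\Np)+2(1+\bar\kappa\xi(\Np))\big],
\end{align*}
where $\Delta$ is the quantity $\bar C_0\Ts/\bar\mu$ of~\cite{BSC}.

\begin{proposition}[Convergence to $\w_k^\epsilon$]\label{pr:track}
Let Assumption~\ref{as:costs} hold and let $\eta_1<1$. Suppose that
\begin{itemize}
\item[(a)] $\epsilon\leq\dM/((N-1)L)$, or
\item[(b)] $\norm{\nabla_{t\x}f(\x;t)}\leq C_0$ for all $\x$ and $t$.
\end{itemize}
Then
\[
 \limsup_{k\to\infty}\norm{\w_k-\w_k^\epsilon}\leq\frac{\eta_0}{1-\eta_1}.
\]
\end{proposition}
\begin{proof}
In both cases $\norm{\nabla_{t\x}f}\leq C_1:=C_0/\theta$, since (a) means $\theta\sqrt N\leq1$. Also $\Nc\geq1$, as otherwise $\eta_1\geq1$. For $k\geq1$ let $e_k=\delta\norm{\z_k-\z_k^\epsilon}$. By Lemma~\ref{lem:step}(i), $\norm{\w_k-\w_k^\epsilon}\leq e_k$.

\emph{Drift.} Take $g=f_{k+1}$ and $\z=\z_{k+1}^\epsilon$. By~\eqref{eq:X} at $\x=X_k(\w_k^\epsilon)$,
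\[
 \norm{\pv}\leq\norm{\nabla f_k(\x)-\nabla f_{k+1}(\x)}/\mu\leq C_1\Ts/\mu,
\]
so $r\leq\Delta$. Lemma~\ref{lem:step}(i) at time $k+1$ gives $\T_g\z=\z$. The distance to $\z_k^\epsilon$ thus does not decrease, and Lemma~\ref{lem:step}(ii) yields
\[
 \delta\norm{\z_{k+1}^\epsilon-\z_k^\epsilon}\leq\omega\Delta .
\]

\emph{Prediction.} Take $g=\hat f_{k+1}$. By~\eqref{eq:X} at $\x_k=X_k(\w_k)$, we have $\norm{X_g(\w_k)-X_k(\w_k)}\leq C_1\Ts/\mu$. Both maps are $(\norm{\Am}/\mu)$-Lipschitz, so $\norm{\pv}\leq(C_1\Ts+2\norm{\Am}e_k)/\mu$ and $r\leq\Delta+2\bar\kappa e_k$. By Lemma~\ref{lem:step}(ii), $\T_g$ maps the ball
\[
 \big\{\z:\delta\norm{\z-\z_k^\epsilon}\leq\omega(\Delta+2\bar\kappa e_k)\big\}
\]
into itself. This ball contains $\z_k$, and hence also $\hat{\z}_{k+1}$.

\emph{Correction.} By Lemma~\ref{lem:step}(i) and the drift bound,
\[
 e_{k+1}\leq\lambda^{\Nc}\big(\delta\norm{\hat{\z}_{k+1}-\z_k^\epsilon}+\omega\Delta\big).
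\]
Using the ball if $\Np\geq1$, and $\hat{\z}_{k+1}=\z_k$ if $\Np=0$, we get
\begin{equation}\label{eq:rec}
 e_{k+1}\leq
 \begin{cases}
  2\zeta(\Nc)(\bar\kappa e_k+\Delta), & \Np\geq1,\\
  \zeta(\Nc)(e_k+\Delta), & \Np=0.
 \end{cases}
\end{equation}
Since $\xi(\Np)\geq1$ in the first case and $\zeta(\Np)=1$ in the second, $e_{k+1}\leq\eta_1e_k+\eta_0$. Iterating proves the claim.
\end{proof}

The main result of~\cite{BSC} now follows.

\begin{theorem}[Convergence to $\w^*(t_k)$ and $\x^*(t_k)$]\label{th:main}
Let Assumptions~\ref{as:dual} and~\ref{as:costs} hold, let $0<\epsilon\leq\dM/((N-1)L)$ and $\rho>0$, and let $\Np$, $\Nc$ satisfy $\eta_1<1$. Then, for every $\psi_0\geq0$,
\begin{align*}
 \limsup_{k\to\infty}\norm{\w_k-\w^*(t_k)}&\leq R:=\frac{\eta_0}{1-\eta_1}+C(1+\psi_0\epsilon),\\
 \limsup_{k\to\infty}\norm{\x_k-\x^*(t_k)}&\leq\frac{\norm{\Am}}{\mu}R .
\end{align*}
Under condition (b), the same holds for all $\epsilon>0$.
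\end{theorem}
\begin{proof}
Adding the bounds of Proposition~\ref{pr:track} and Lemma~\ref{lem:reg} gives the first inequality. The second follows because the $(\norm{\Am}/\mu)$-Lipschitz map $X_k$ sends $\w_k$ to $\x_k$ and $\w^*(t_k)$ to $\x^*(t_k)$.
\end{proof}

\begin{remark}
In~\cite{BSC} these upper bounds, displayed there with an equality sign, are asserted for some $\psi_0>0$ and all sufficiently small $\epsilon$. The further hypothesis $\norm{\w_k^\epsilon}\leq C$ made there is not needed.
\end{remark}

\begin{remark}
The algorithm carries $\z$ from one phase to the next, so $\w$ may jump when the cost changes. Measuring the error in $\z$ makes it unnecessary to estimate these jumps.
\end{remark}

\subsection{Trade-offs}

The proof improves both terms of the primal bound. For $\Np\geq1$, recursion~\eqref{eq:rec} only requires $2\bar\kappa\zeta(\Nc)<1$, and it gives the radius
\[
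 \frac{2\zeta(\Nc)\Delta}{1-2\bar\kappa\zeta(\Nc)} .
\]
When $\eta_1<1$, this is smaller than $\eta_0/(1-\eta_1)$ by a factor of at least $1+\bar\kappa$. Like the bound of~\cite{BSC}, ours is smallest for $\Np=0$, so neither certifies a benefit from prediction.

For the regularization term, let $\vv=X_k(\w_k^\epsilon)-\x^*(t_k)$. In~\eqref{eq:bias} we have $\av^\top\Hm\av=\epsilon\norm{\av}^2+\vv^\top\Qm\vv$, and so $\mu\norm{\vv}^2\leq\epsilon\norm{\av}(C-\norm{\av})\leq\epsilon C^2/4$. This is an estimate of the type found in~\cite{KNS}. Under the hypotheses of Theorem~\ref{th:main} it gives
\[
 \limsup_{k\to\infty}\norm{\x_k-\x^*(t_k)}
 \leq\frac{\norm{\Am}}{\mu}\frac{\eta_0}{1-\eta_1}+\frac C2\sqrt{\frac{\epsilon}{\mu}},
\]
where the last term now vanishes with $\epsilon$.

\section{An Example}

The conclusion of Proposition~\ref{pr:track} is stated in~\cite[Corollary~1]{BSC} without (a) or (b). Its derivation, through~\cite[Lemma~2]{BSC}, uses $C_0$ as a bound on the stacked derivative, which is condition (b). The following example shows that (a) and (b) cannot both be dropped. It does not affect the main result, which assumes small $\epsilon$.

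Take a cycle with an even number $N$ of nodes, $n=1$, and
\[
 f_i(x;t)=\tfrac12\big(x-(-1)^i\cos\pi t\big)^2 .
\]
Then $\mu=L=1$, $\dM=2$ and $C_0=\pi$. Choose $\Ts=\epsilon=\rho=1$, $\Np=0$, $\Nc=2$ and $\z_0=\bm0$. This gives $\lambda=1/2$, $\omega=2$, $\eta_1=1/2$ and $\eta_0/(1-\eta_1)=3\sqrt2\,\pi$, whatever the value of $N$.

Every dual vector that occurs has the form $\w_{ij}=(-1)^iw$ for a scalar $w$, and $\Pm$ acts on it as $-1$. With $c_k=(-1)^k$ we find $F_k(w)=3w+c_k$, so $w_k^\epsilon=-c_k/3$. By~\eqref{eq:minty}, $z=4w+c_k$, and a step with cost $f_k$ maps $z$ to $-(z+c_k)/2$. Hence $z_k=(z_{k-1}-c_k)/4$, so that $c_kz_k\to-1/5$ and $c_kw_k\to-3/10$. As there are $2N$ entries,
\[
 \lim_{k\to\infty}\norm{\w_k-\w_k^\epsilon}=\sqrt{2N}/30,
\]
which exceeds $3\sqrt2\,\pi$ once $N>(90\pi)^2$.

\section{Conclusions}

The tracking theorem for the dual-regularized prediction-correction ADMM follows from a one-step estimate and an orthogonality relation. The only properties of the prediction that were used are its membership in $\mathcal S$ and a bound on $\nabla\hat f_{k+1}(\x_k)-\nabla f_k(\x_k)$. The same proof therefore applies when the Hessian in the model is replaced by any symmetric matrix with spectrum in $[\mu,L]$.

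\section*{Appendix}

\subsection*{A. Averaged Hessians}

If $g\in\mathcal S$ is twice continuously differentiable, then~\eqref{eq:Q} holds with $\Qm=\int_0^1\nabla^2g(\x'+s(\x-\x'))\,ds$. Otherwise, apply this to mollifications of $g$. They belong to $\mathcal S$ and their gradients converge pointwise to $\nabla g$, so any limit point of the corresponding matrices satisfies~\eqref{eq:Q}.

\subsection*{B. Form of the ADMM}

In~\cite{BSC}, the updates~\eqref{eq:admm-x} and~\eqref{eq:admm-w} are followed by three more. With $\vv=2\w-\z$, the variable $\y$ is the projection of $-\vv/\rho$ onto $\W^\perp$, then $\uv=\vv+\rho\y$, and finally $\z^+=\z+2(\uv-\w)$. The projector onto $\W^\perp$ is $(\Id+\Pm)/2$, so $2\uv=\vv-\Pm\vv$ and $\z^+=-\Pm\vv=\T_g\z$. In components,
\[
 \z_{ij}^+=(1-2\delta)\z_{ji}+2\rho\delta\x_j .
\]
This agrees with~\cite[Appendix~D]{BSC}; the coefficient $2\delta-1$ in the local update displayed in the body of that paper is a sign misprint.

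\end{document}
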